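# MINIMAX MEDIAN SMOOTHING OF IMAGES AND REGRESSION FUNCTIONS UNDER IRREGULAR NOISE

Claude

*Autonomous unpublished manuscript*

A $d$-dimensional image of smoothness $\beta$ is observed at $N$ grid points in independent noise. The errors have median zero, and their distribution functions move away from $1/2$ at least as fast as a multiple of $|t|^\gamma$. They need not be symmetric or identically distributed, and need not have densities or moments. An iterated median smoother is shown to attain the minimax mean square error, of order $N^{-2\beta/(2\gamma\beta+d)}$, at every point and in every dimension. For the largest error over the image, the minimax risk is found with its exact constant. For twice differentiable images and $\gamma=1$, no composition of medians, maxima and minima attains the optimal rate $N^{-4/(4+d)}$: the best has error of order $N^{-4/(5+d)}+N^{-2/d}$. The local linear median also fails when $d\ge2$.

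*AMS subject classifications.* 62G08, 62G20, 62G35.
*Key words and phrases.* Median smoother, median interpolation, exact minimax constant, stack filter.

## 1. Introduction.

Suppose that an image or regression function $T$ on $[-1,1]^d$ is to be recovered from the data

$$Y_j=T(x_j)+\varepsilon_j, \tag{1.1}$$

where the $x_j$ form a grid of spacing $1/n$ with $N=(2n+1)^d$ points. Koch (1996, Theorem 4) bounded the mean square error of the running median of $(2k+1)^d$ observations by a multiple of

$$(k/n)^4+n^{-2}+k^{-d}. \tag{1.2}$$

The resulting rate is $N^{-4/(4+d)}$ for $d\le4$ and $N^{-2/d}$ for $d\ge4$. Her theorem concerns twice differentiable $T$ and independent errors of mean zero. Their densities must be symmetric, positive and Lipschitz at zero, and twice differentiable functions of position.

The case of regular noise is now well understood. Truong (1989) obtained optimal rates for local medians and Lipschitz functions, and Chaudhuri (1991) treated arbitrary smoothness by local polynomial fitting. Brown, Cai and Zhou (2008) and Du et al. (2018) smooth the medians of small bins, for identically distributed and for contaminated normal errors respectively. Chichignoud and Lederer (2014) allow heteroscedastic errors, provided that they are symmetric.

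Less is known when the errors merely have median zero. Under a growth condition on the distribution functions, Madrid Padilla and Chatterjee (2022) bound the average error of quantile trend filtering. In one dimension, Dümbgen (2007) gives confidence bands for convex median curves, and Ghoshal and Chatterjee (2026) give pointwise bounds for total variation denoising. Exact minimax constants for the uniform error were found for Gaussian noise by Korostelev (1993) and Donoho (1994), and in several variables by Bertin (2004).

Here we solve the minimax problem under a growth condition alone. We remove the term $n^{-2}$ from (1.2), dispense with symmetry, moments and all regularity of the densities, and allow any smoothness. We then determine the exact minimax constant for the uniform error, boundary included. To our knowledge, neither the pointwise rate for general smoothness and dimension nor the constant was known for this class of errors.

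The running median has to be modified to achieve this. We prove that no composition of running medians attains the optimal rate, and that for $d\ge2$ the local linear median does not attain it either. Our smoother fits a polynomial whose residuals have median zero in each of a few windows. This principle is due to Brown and Mood (1951), and it underlies the median interpolation of Donoho and Yu (2000) and Goodman and Yu (1999). We use it through an inequality that separates image and noise for every realization of the data.

Section 2 defines the model and the estimators, and Section 3 states the results. Examples and comments follow in Section 4, and all proofs are in Section 5.

## 2. Image models and the smoothers.

*The true image $T$.* Put $J^d=[-1,1]^d$. Fix $\beta,L,B>0$ and write $\beta=\ell+\alpha$, with $\ell$ an integer and $0<\alpha\le1$. For a $C^\ell$ function $g$ on a product of closed intervals, let

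$$[g]_\beta=\sup_{u\ne v}\frac{\|\nabla^\ell g(u)-\nabla^\ell g(v)\|}{|u-v|^\alpha},$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the associated operator norm.

**H1.** $T$ belongs to $\Sigma=\{S:J^d\to\mathbb R:\ [S]_\beta\le L,\ \|S\|_\infty\le B\}$.

*The noise and the data.* We observe (1.1) at $x_j=j/n$ for $j\in\{-n,\dots,n\}^d$. Fix a continuous nondecreasing function $\phi:[0,\infty)\to[0,1/2]$ such that $\phi(t)\sim f_0t^\gamma$ as $t\downarrow0$, where $f_0,\gamma>0$.

**H2.** The $\varepsilon_j$ are independent, and for all $j$ and $t\ge0$,

$$\max\{\mathbb P(\varepsilon_j>t),\ \mathbb P(\varepsilon_j<-t)\}\le\tfrac12-\phi(t). \tag{2.1}$$

The laws may vary arbitrarily with $j$ and $n$. Since $\phi$ may be constant outside a neighbourhood of zero, no decay of the tails is required. Koch's assumptions A1–A4, read uniformly in position, imply H1 and H2 with $\beta=2$ and $\gamma=1$.

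We write $\sup_{\mathrm H}$ for the supremum over all images and error laws satisfying H1 and H2. The letters $c$ and $C$ denote positive constants which, in the statements of results, depend only on $d,\beta,L,B$ and $\phi$. The median of an even number of values is the lower middle value.

*The interpolating median smoother $\widehat T_k$.* Let $\mathscr P$ be the space of polynomials of total degree at most $\ell$. Interpolation from $\mathscr P$ is uniquely solvable on $\mathscr Z=\{z\in\mathbb N_0^d:\sum_i z^{(i)}\le\ell\}$. Hence there is an integer $R\ge1$ such that

$$|p(z+u)-p(z)|\le\tfrac12\max_{\mathscr Z}|p|\qquad\text{for }p\in\mathscr P,\ z\in\mathscr Z,\ |u|_\infty\le1/R. \tag{2.2}$$

For $\beta=2$ one may take $R=4d$.

Let $k$ be an integer with $1\le k\le 2n/(R\ell+2)$, and put $h=k/n$ and $K=(2k+1)^d$. Given $x\in J^d$, choose by a fixed rule a grid point $y$ such that

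$$x\in y+h[-1,R\ell+1]^d\subset J^d.$$

For $z\in\mathscr Z$ put $y_z=y+Rhz$ and $W_z=\{j:|x_j-y_z|_\infty\le h\}$. Each window $W_z$ has $K$ elements. Define $\mathscr M:\mathscr P\to\mathscr P$ by

$$(\mathscr Mp)(y_z)=p(y_z)+\operatorname*{med}_{j\in W_z}\{Y_j-p(x_j)\},\qquad z\in\mathscr Z. \tag{2.3}$$

Started at $p=0$, the iteration of $\mathscr M$ first interpolates ordinary running medians and then corrects them by medians of residuals. By Proposition 1 it converges to a fixed point $\hat p$. We let $\widehat T_k(x)$ be $\hat p(x)$ truncated to $[-B,B]$.

*The sharpened smoother $\widetilde T$.* For $0\le r\le d$ put $\Omega_r=\mathbb R^r\times[0,\infty)^{d-r}$. Call $g:\Omega_r\to\mathbb R$ *admissible* if $[g]_\beta\le1$ and $|g(v)|\ge1$ for some $v$. Define

$$A_r=\inf\Big\{\int_{\Omega_r}|g|^{2\gamma}:\ g\text{ admissible}\Big\},\qquad f_*=f_0\max(2,2^\gamma).$$

Lemma 8 shows that $0<A_r<\infty$. Put

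$$h_n=\left\{\frac{2d\log n}{(2\gamma\beta+d)\,f_*^2L^{2\gamma}A_1\,n^d}\right\}^{1/(2\gamma\beta+d)},\qquad \delta_n=Lh_n^\beta. \tag{2.4}$$

For large $n$, let $a=\lceil\log\log n\rceil$ and $q=\lceil2a/h_n\rceil$. Divide $J^d$ into $q^d$ congruent closed cubes, called *cells*. Assign to each cell $I$ exactly $m=\lfloor2n/q\rfloor^d$ of its grid points, using no point twice, and write $j\in I$ for these. A *block* is a cube in $J^d$ formed of $a^{2d}$ cells. Its *type* is the number of coordinates in which it reaches neither $1$ nor $-1$.

For $S\in\Sigma$, the extent to which the residuals in $I$ violate (2.1) is

$$e_I(S)=\sup_{t\ge0}\max_\pm\Big[m^{-1}\#\{j\in I:\pm(Y_j-S(x_j))>t\}-\tfrac12+\phi(t)\Big]_+ .$$

Let $\mathscr C$ consist of those $S\in\Sigma$ for which

$$2m\sum_{I\subset V}e_I(S)^2\le(r+1/a)\log q\qquad\text{for all }r\text{ and all blocks }V\text{ of type }r. \tag{2.5}$$

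This is a confidence set based on residual signs, in the spirit of Dümbgen (2007). Let $\overline T(x)$ be the midpoint of the smallest interval containing $\{S(x):S\in\mathscr C\}$, with $\overline T=0$ if $\mathscr C$ is empty. It is measurable, because $\Sigma$ is compact and $e_I$ is lower semicontinuous jointly in $S$ and the data. Finally, with $k=\lceil nh_n\rceil$, put $\widetilde T=\overline T$ if $\|\overline T-\widehat T_k\|_\infty\le a\delta_n$, and $\widetilde T=\widehat T_k$ otherwise.

## 3. Results.

The first result holds for arbitrary real numbers $\varepsilon_j$.

**PROPOSITION 1.** *The map $\mathscr M$ is a contraction with constant $1/2$ for the norm $\|p\|=\max_z|p(y_z)|$. If $T$ satisfies* H1, *then for every $x\in J^d$,*

$$|\widehat T_k(x)-T(x)|\le C\Big\{L(k/n)^\beta+\max_{z\in\mathscr Z}\Big|\operatorname*{med}_{j\in W_z}\varepsilon_j\Big|\Big\},$$

*where $C$ depends only on $d$ and $\beta$.*

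The noise thus enters only through a fixed number of its own medians. This leads to our version of (1.2). For any estimator $\check T$, write $\mathrm{MSE}\{\check T(x)\}=\mathbb E\{\check T(x)-T(x)\}^2$.

**THEOREM 2.** *For all $n$, all $1\le k\le2n/(R\ell+2)$ and all $x\in J^d$,*

$$\sup_{\mathrm H}\mathrm{MSE}\{\widehat T_k(x)\}\le C\{(k/n)^{2\beta}+k^{-d/\gamma}\}. \tag{3.1}$$

*If $k^\star=\lceil n^{2\gamma\beta/(2\gamma\beta+d)}\rceil$ and $n$ is large, then for all $x\in J^d$,*

$$cN^{-2\beta/(2\gamma\beta+d)}\le\inf_{\check T}\sup_{\mathrm H}\mathrm{MSE}\{\check T(x)\}\le\sup_{\mathrm H}\mathrm{MSE}\{\widehat T_{k^\star}(x)\}\le CN^{-2\beta/(2\gamma\beta+d)},$$

*where the infimum is over all estimators.*

**COROLLARY 3.** *If $\beta=2$ and $\gamma=1$, then $\mathrm{MSE}\{\widehat T_k(x)\}\le C\{(k/n)^4+k^{-d}\}$, and the optimal rate is $N^{-4/(4+d)}$ in every dimension.*

For the largest error over the image, the upper and lower bounds agree in their constants as well.

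**THEOREM 4.** *With $\delta_n$ as in* (2.4),

$$\lim_{n\to\infty}\delta_n^{-2}\inf_{\check T}\sup_{\mathrm H}\mathbb E\|\check T-T\|_\infty^2=\lim_{n\to\infty}\delta_n^{-2}\sup_{\mathrm H}\mathbb E\|\widetilde T-T\|_\infty^2=1 .$$

*If $\gamma=1$, the lower bounds here and in Theorem 2 also hold when the errors are known to be independent with common density $f_0e^{-2f_0|t|}$.*

We next ask whether the established median methods could replace $\widehat T_k$. Call $\check T(x)$ a *stack filter* if it is obtained from the $Y_j$ and from constants by a fixed finite composition of maxima and minima [compare Wendt, Coyle and Gallagher (1986)]. The composition may depend on $n$ and $x$. Running medians, weighted medians with fixed nonnegative weights, and all their iterates are stack filters.

In the next two results we assume that $\phi\le\Phi-1/2$, where $\Phi$ is the standard normal distribution function. Then H2 admits independent centred normal errors with any variances in $(0,1]$.

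**THEOREM 5.** *Let $\beta=2$, $\gamma=1$ and $\phi\le\Phi-1/2$. As $n\to\infty$,*

$$\inf_{\text{stack filters}}\ \sup_{|x|_\infty\le1/2}\ \sup_{\mathrm H}\mathrm{MSE}\{\check T(x)\}\asymp N^{-4/(5+d)}+N^{-2/d}.$$

*The lower bound holds already for normal errors with standard deviations in $[1/2,1]$.*

The *local linear median* at $0$ is $T_k^{\rm lin}(0)=\hat p(0)$, where $\hat p$ is any affine minimizer of $\sum_{|j|_\infty\le k}|Y_j-p(j/k)|$.

**PROPOSITION 6.** *Under the assumptions of Theorem 5, let $d\ge2$. For all $1\le k\le n$,*

$$\sup_{\mathrm H}\mathrm{MSE}\{T_k^{\rm lin}(0)\}\ge cN^{-4/(5+d)}.$$

*This holds already for normal errors with variances in $(0,1]$, and whether or not the estimator is truncated to $[-B,B]$.*

## 4. Discussion and examples.

**EXAMPLE 1** (Double exponential noise). Take $\phi(t)=(1-e^{-2f_0t})/2$. The density $f_0e^{-2f_0|t|}$ satisfies both H2 and Koch's assumptions. By Theorem 4, the uniform minimax risk for this single known law is asymptotically the same as for the whole class H2. Thus skewness, atoms and arbitrary variation between pixels cost nothing, even in the constant. Arbitrarily heavy tails also cost nothing, since $\delta_n$ depends on $\phi$ only through $f_0$ and $\gamma$. For $d=1$, $\delta_n$ is the value found by Korostelev and Donoho for normal errors with standard deviation $1/(2f_0)$.

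**EXAMPLE 2** (A pole or a zero at the median). Densities of order $|t|^{\gamma-1}$ near their median give $\phi(t)\asymp t^\gamma$; Knight (1998) studies such errors in parametric regression. If $\gamma<1$, the rate in Theorem 2 is faster than the usual $N^{-2\beta/(2\beta+d)}$. For $\beta\le1$ the constant in Theorem 4 is explicit. If $|g(v)|\ge1$ and $[g]_\beta\le1$, then $|g(u)|\ge(1-|u-v|^\beta)_+$, and so

$$A_1=2^{1-d}\int_{\mathbb R^d}(1-|u|^\beta)_+^{2\gamma}\,du.$$

*Dependence of the rate on dimension.* The change at $d=4$ in (1.2) is absent from Corollary 3. For stack filters under H2 a change of this kind is unavoidable, and it occurs at $d=5$. For planar images the optimal rate is $N^{-2/3}$, whereas stack filters and the local linear median can do no better than $N^{-4/7}$. The local mean attains $N^{-2/3}$ for the normal errors used in these lower bounds. So for $\beta=2$, the equality of rates between running mean and running median depends on regularity of the noise.

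*Dependence of the constant on the boundary.* It is $A_1$ rather than $A_d$ that appears in (2.4). The uniform risk is therefore decided along the one-dimensional edges of the cube $J^d$.

*Limitations.* The window $k^\star$ depends on $\beta$ and $\gamma$, and $\widetilde T$ also uses $L$ and $\phi$. We give no fast algorithm for $\widetilde T$, and we do not determine the exact constant for the pointwise risk.

## 5. Proofs.

The median is nondecreasing in each argument and commutes with the addition of a constant. Hence

$$|\operatorname{med}u_j-\operatorname{med}u_j'|\le\max_j|u_j-u_j'|. \tag{5.1}$$

If the median of the errors over a fixed set $W$ exceeds $t$, then at least half of them do, and similarly below $-t$. Also $\phi(t)\ge ct^\gamma$ on $[0,2B]$. Hoeffding's inequality therefore gives

$$\mathbb P\Big(\Big|\operatorname*{med}_{j\in W}\varepsilon_j\Big|>t\Big)\le2e^{-2|W|\phi(t)^2}\le2e^{-c|W|t^{2\gamma}},\qquad0\le t\le2B. \tag{5.2}$$

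If $[g]_\beta\le1$ on a cube $Q$ of fixed side, then

$$\max_{i\le\ell}\sup_Q\|\nabla^ig\|\le C\Big\{1+\Big(\int_Q|g|^{2\gamma}\Big)^{1/(2\gamma)}\Big\}. \tag{5.3}$$

Indeed, $g$ differs from a Taylor polynomial by a function whose derivatives up to order $\ell$ are bounded by a constant, and all quasi-norms on $\mathscr P$ are equivalent.

**PROOF OF PROPOSITION 1.** Rewrite (2.3) as

$$(\mathscr Mp)(y_z)=\operatorname*{med}_{j\in W_z}\big[Y_j-\{p(x_j)-p(y_z)\}\big].$$

Let $p=p_1-p_2$. By (5.1), and by (2.2) applied to $v\mapsto p(y+Rhv)$,

$$\|\mathscr Mp_1-\mathscr Mp_2\|\le\max_z\max_{j\in W_z}|p(x_j)-p(y_z)|\le\tfrac12\|p\|.$$

So $\mathscr M$ has a unique fixed point $\hat p$, and $\|\hat p-p_0\|\le2\|\mathscr Mp_0-p_0\|$ for every $p_0\in\mathscr P$.

Take for $p_0$ the Taylor polynomial of $T$ at $x$. On the cube $y+h[-1,R\ell+1]^d$ we have $|T-p_0|\le CLh^\beta$. By (2.3) and (5.1),

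$$\|\mathscr Mp_0-p_0\|\le CLh^\beta+\max_z\Big|\operatorname*{med}_{j\in W_z}\varepsilon_j\Big|.$$

By scaling and equivalence of norms, $|p(x)|\le C\|p\|$ for all $p\in\mathscr P$. Apply this to $\hat p-p_0$. The result follows because $p_0(x)=T(x)$ and truncation does not increase the error. □

The lower bound in Theorem 2 and both bounds in Theorem 4 are governed by the nondecreasing function

$$D(b)=\max_{0\le t\le2b}\{\phi(t)+\phi(2b-t)\}.$$

The maximum of $t^\gamma+(2b-t)^\gamma$ over $[0,2b]$ is $\max(2,2^\gamma)b^\gamma$, so

$$D(b)\sim f_*b^\gamma\qquad\text{as }b\downarrow0. \tag{5.4}$$

**LEMMA 7.** *For small $|b|$ there are laws $P_b$ with the following properties.*

(i) *If $Y$ has law $P_b$, then $Y-b$ satisfies* (2.1).

(ii) *For a finite family $(b_j)$, put $P^\pm=\bigotimes_jP_{\pm b_j}$ and $\Gamma=\sum_jD(|b_j|)^2$. As $\max_j|b_j|\to0$,*

$$\int\min(dP^+,dP^-)\ge\exp\big[-\{\tfrac12+o(1)\}\Gamma-C\Gamma^{1/2}\big].$$

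*If $\gamma=1$, then* (ii) *also holds for the laws with densities $f_0e^{-2f_0|y-b|}$.*

PROOF. Let $P_0$ be the unit mass at zero. For $b>0$ write $D=D(b)$. Let $P_{-b}$ and $P_b$ be supported on $[-b,b]$, with respective distribution functions

$$\tfrac12+\phi(y+b)\qquad\text{and}\qquad\tfrac12+\phi(y+b)-D\qquad\text{for }-b\le y<b.$$

The second expression is at most $\frac12-\phi(b-y)$ by the definition of $D$. This proves (i).

The function $u=dP_b/dP_{-b}-1$ equals $-2D$ at $-b$, equals $D/\{\frac12-\phi(2b)\}$ at $b$, and vanishes in between. Under $P_{-b}$, as $b\downarrow0$,

$$|u|\le3D,\qquad \mathbb Eu=0,\qquad\mathbb Eu^2\sim4D^2. \tag{5.5}$$

In the double exponential case $\log(1+u)=2f_0(|y+b|-|y-b|)$ and $D\sim2f_0b$, so (5.5) holds again.

Put $D_j=D(|b_j|)$. By (5.5),

$$\rho_j=\int(dP_{b_j}\,dP_{-b_j})^{1/2}=1-\{\tfrac12+o(1)\}D_j^2.$$

Let $P^*$ be the product of the probability measures $(dP_{b_j}dP_{-b_j})^{1/2}/\rho_j$, and write $\Lambda=\log(dP^+/dP^-)=\sum_j\Lambda_j$. Then $|\Lambda_j|\le CD_j$. Also $|\mathbb E^*\Lambda_j|\le CD_j^3$, because $(1+u)^{1/2}\log(1+u)=u+O(|u|^3)$. By independence, $\mathbb E^*|\Lambda|\le o(\Gamma)+C\Gamma^{1/2}$. Jensen's inequality now gives

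$$\int\min(dP^+,dP^-)=\Big(\prod_j\rho_j\Big)\mathbb E^*e^{-|\Lambda|/2}\ge\Big(\prod_j\rho_j\Big)e^{-\mathbb E^*|\Lambda|/2},$$

which proves (ii). □

**PROOF OF THEOREM 2.** Let $\mu$ denote the maximum in Proposition 1. The error never exceeds $2B$, so it is at most $C\{h^\beta+\min(\mu,2B)\}$. By (5.2),

$$\mathbb E\min(\mu,2B)^2\le4|\mathscr Z|\int_0^\infty te^{-cKt^{2\gamma}}\,dt\le CK^{-1/\gamma}.$$

This proves (3.1), and substitution of $k^\star$ gives the upper rate.

For the lower bound, put $h=n^{-d/(2\gamma\beta+d)}$. Fix a smooth compactly supported $g$ on $\mathbb R^d$ with $[g]_\beta\le1$ and $g(0)>0$. For large $n$ the images $T_\pm=\pm Lh^\beta g\{(\cdot-x)/h\}$ lie in $\Sigma$. Under $T_\pm$, give $Y_j$ the law $P_{T_\pm(x_j)}$. By (5.4), $\Gamma\le C(nh)^dh^{2\gamma\beta}=C$. The two mean square errors of any estimator have sum at least

$$2T_+(x)^2\int\min(dP^+,dP^-)\ge ch^{2\beta},$$

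by Lemma 7. Corollary 3 is a special case. □

The proof of Theorem 4 uses three further lemmas. We note from (2.4) that

$$f_*^2\delta_n^{2\gamma}(nh_n)^dA_1\sim2\log(1/h_n)\sim2\log q. \tag{5.6}$$

**LEMMA 8.** *For $0\le r\le d$ we have $0<A_r<\infty$ and $A_r\ge rA_1$. The infimum defining $A_1$ may be restricted to compactly supported functions.*

PROOF. A sufficiently dilated smooth bump is admissible, so $A_r<\infty$. By (5.3), admissible functions with $\int|g|^{2\gamma}\le1$ have a common modulus of continuity. Each of them therefore satisfies $|g|\ge1/2$ on a cube of fixed size, so $A_r>0$.

Let $r\ge1$, and let $g$ be admissible with $|g(v)|\ge1$. The hyperplane $\{u:u^{(r)}=v^{(r)}\}$ cuts $\Omega_r$ into two isometric copies of $\Omega_{r-1}$, both containing $v$. Thus $A_r\ge2A_{r-1}$, and $A_r\ge2^{r-1}A_1\ge rA_1$.

Finally, let $g$ be admissible on $\Omega_1$ with finite integral. By (5.3), its derivatives up to order $\ell$ are bounded, and hence they are all $\alpha$-Hölder. Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near zero. Leibniz' rule gives $[g\chi(\cdot/s)]_\beta\le1+O(s^{-\alpha})$ as $s\to\infty$. A dilation by a factor $1+o(1)$ makes this function admissible, with integral at most $\{1+o(1)\}\int|g|^{2\gamma}$. □

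**LEMMA 9.** *As $n\to\infty$, $\sup_{\mathrm H}\mathbb P(T\notin\mathscr C)=o(a^{-2})$.*

PROOF. Represent $\varepsilon_j$ as the quantile transform of $U_j$, where the $U_j$ are independent and uniform on $(0,1)$. By (2.1), $\varepsilon_j>t$ implies $U_j>\frac12+\phi(t)$, and $\varepsilon_j<-t$ implies $U_j\le\frac12-\phi(t)$. If $G_I$ is the empirical distribution function of the $U_j$ with $j\in I$, it follows that

$$2me_I(T)^2\le X_I:=2m\sup_{0\le u\le1}|G_I(u)-u|^2 .$$

The $X_I$ are independent. The Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990) states that $\mathbb P(X_I>t)\le2e^{-t}$ for all $t>0$. Hence $\mathbb Ee^{\lambda X_I}\le2/(1-\lambda)$ for $0<\lambda<1$.

Take $\lambda=1-1/\log q$. By Markov's inequality, $T$ violates (2.5) on a given block of type $r$ with probability at most

$$e^{d+1}(2\log q)^{a^{2d}}q^{-r-1/a}.$$

There are at most $3^dq^r$ such blocks. The total probability is at most $C(2\log q)^{a^{2d}}q^{-1/a}$, which is $o(a^{-2})$ because $\log q\asymp\log n$. □

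**LEMMA 10.** *Fix $\theta>1$. For all large $n$, whatever the data, any $S,S'\in\mathscr C$ satisfy $\|S'-S\|_\infty\le2\theta\delta_n$.*

PROOF. Put $b_I=\frac12\min_I|S'-S|$, the minimum being over the whole cell. Suppose that $b_I>0$ and, say, $S'>S$ on $I$. If $t,t'\ge0$ and $t+t'<2b_I$, then every $j\in I$ satisfies $Y_j-S(x_j)>t$ or $Y_j-S'(x_j)<-t'$. Therefore

$$1\le\{\tfrac12-\phi(t)+e_I(S)\}+\{\tfrac12-\phi(t')+e_I(S')\}.$$

By continuity of $\phi$, this gives $D(b_I)\le e_I(S)+e_I(S')$, which is also true if $b_I=0$. By (2.5), every block $V$ of type at most $r$ satisfies

$$m\sum_{I\subset V}D(b_I)^2\le2(r+1/a)\log q. \tag{5.7}$$

Suppose that the lemma fails along a sequence of $n$, at points $\xi_n$. On passing to a subsequence, each ratio $(1-|\xi_n^{(i)}|)/h_n$ either tends to infinity or stays bounded. After permuting and reflecting coordinates, we may assume that it tends to infinity for $i\le r$ and that $\xi_n^{(i)}=-1+O(h_n)$ for $i>r$. Let $\xi_n'$ be $\xi_n$ with its last $d-r$ coordinates replaced by $-1$.

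Let $V_n$ be a block whose centre is nearest to $\xi_n$. Its side is asymptotic to $ah_n$. Hence, for large $n$, its type is at most $r$, and $(V_n-\xi_n')/h_n$ contains any given bounded subset of $\Omega_r$. Define

$$g_n(v)=(S'-S)(\xi_n'+h_nv)/(2\delta_n).$$

Then $[g_n]_\beta\le1$, and $\max_Q|g_n|\ge\theta$ for a fixed cube $Q\subset\Omega_r$. Put $\tilde g_n=\theta g_n/\max_Q|g_n|$, so that $|\tilde g_n|\le|g_n|$ and $[\tilde g_n]_\beta\le1$.

By (5.3) and Taylor's formula, the derivatives of $\tilde g_n$ up to order $\ell$ are bounded on bounded sets, uniformly in $n$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with these derivatives, to a function $g$ on $\Omega_r$. We have $[g]_\beta\le1$ and $\max_Q|g|=\theta$, so $g/\theta$ is admissible.

The rescaled cells have side $2/(qh_n)\to0$, and $m$ is asymptotic to $(nh_n)^d$ times their volume. Moreover, $b_I$ is at least $\delta_n$ times the minimum of $|\tilde g_n|$ on the rescaled cell. Using (5.4) and Riemann sums over arbitrarily large bounded sets, we obtain

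$$\liminf\frac{m\sum_{I\subset V_n}D(b_I)^2}{f_*^2\delta_n^{2\gamma}(nh_n)^d}\ge\int_{\Omega_r}|g|^{2\gamma}\ge\theta^{2\gamma}A_r.$$

By (5.6) and (5.7), the left side is at most $rA_1$. This contradicts Lemma 8. □

**PROOF OF THEOREM 4.** We begin with the upper bound. For $k=\lceil nh_n\rceil$ we have $K\delta_n^{2\gamma}\asymp\log n$. At most $N$ different windows occur as $x$ ranges over $J^d$. By Proposition 1 and (5.2), for large $n$ the event

$$F=\{\|\widehat T_k-T\|_\infty\le a\delta_n/2\}$$

fails with probability at most $2N\exp(-ca^{2\gamma}\log n)=o(\delta_n^2)$.

Fix $\theta>1$ and let $n$ be large. If $T\in\mathscr C$, then $\|\overline T-T\|_\infty\le\theta\delta_n$ by Lemma 10. If $F$ also occurs, then $\widetilde T=\overline T$. On $F$ the error of $\widetilde T$ is in any case at most $2a\delta_n$, and off $F$ it is at most $2B$. By Lemma 9, uniformly under H1 and H2,

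$$\mathbb E\|\widetilde T-T\|_\infty^2\le\theta^2\delta_n^2+4a^2\delta_n^2\,\mathbb P(T\notin\mathscr C)+4B^2\,\mathbb P(F^c)=\{\theta^2+o(1)\}\delta_n^2.$$

For the lower bound we use independent bumps, as in Korostelev (1993), but place them along an edge of the cube. Fix $0<\theta<1$ and put $h=\theta h_n$. By Lemma 8 there is a compactly supported admissible $g$ on $\Omega_1$ such that

$$\lambda:=\theta^{2\gamma\beta+d}A_1^{-1}\int_{\Omega_1}|g|^{2\gamma}<1 .$$

Take $M\asymp1/h$ points $\xi_i=(t_i,-1,\dots,-1)$, where the $t_i\in[-1/2,1/2]$ have spacing $C_0h$. Define

$$T_\omega=Lh^\beta\sum_{i=1}^M\omega_i\,g\{(\cdot-\xi_i)/h\},\qquad\omega\in\{-1,1\}^M.$$

Choose $C_0$ so large that the supports of the summands are at least $h(2\sup\|\nabla^\ell g\|)^{1/\alpha}$ apart. The Hölder inequality for $\nabla^\ell T_\omega$ then holds with constant $L$ for points in different supports. For any other pair of points it involves only one summand. Thus $T_\omega\in\Sigma$ for large $n$.

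Let $\omega$ be uniformly distributed and, given $\omega$, let the $Y_j$ be independent with laws $P_{T_\omega(x_j)}$. By (5.4) and (5.6), the grid points in the $i$th support give

$$\Gamma\sim f_*^2(Lh^\beta)^{2\gamma}(nh)^d\int_{\Omega_1}|g|^{2\gamma}\sim2\lambda\log(1/h),$$

uniformly in $i$. By Lemma 7, the Bayes error for $\omega_i$ is at least $h^{\lambda+o(1)}$. The $M$ testing problems are independent, so no rule recovers all of $\omega$ with probability greater than $(1-h^{\lambda+o(1)})^M$. This tends to zero.

Distinct $T_\omega$ are at least $2Lh^\beta$ apart in the uniform norm. Every estimator therefore has uniform error at least $Lh^\beta=\theta^\beta\delta_n$ with probability tending to one. Now let $\theta\uparrow1$. The assertion about double exponential errors follows from the last sentence of Lemma 7. □

**PROOF OF THEOREM 5.** For the lower bound, observe that for a stack filter the event $\{\check T(x)>0\}$ is determined by the indicators of the events $\{Y_j>0\}$. Put

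$$x=(1/(3n),0,\dots,0),\qquad w(u)=u^{(1)}-x^{(1)},\qquad\tau=\max\{n^{-2d/(d+5)},1/(9n)\}.$$

Let $g$ be smooth and supported in $[-1,1]^d$, with $0\le g\le1=g(0)$. For a small fixed $\eta>0$, the images

$$T_\pm(u)=\eta\big[w(u)\pm\tau g\{(u-x)/\tau^{1/2}\}\big]$$

belong to $\Sigma$. Under $T_\pm$ let $\varepsilon_j$ be centred normal with standard deviation $\sigma_j^\pm$, chosen as follows.

If $|w(x_j)|\ge3\tau$, then $T_+(x_j)$ and $T_-(x_j)$ have the same sign, and their ratio lies in $[1/2,2]$. At these points put

$$\sigma_j^\pm=|T_\pm(x_j)|\big/\max\{|T_+(x_j)|,|T_-(x_j)|\}.$$

Then $\mathbb P(Y_j>0)$ is the same in the two models. At all other points put $\sigma_j^\pm=1$.

The laws of the indicators can now differ only at points in the support of the bump with $|w(x_j)|<3\tau$. If $\tau=1/(9n)$, there are no such points. Otherwise there are at most $Cn^d\tau^{(d+1)/2}$, and each contributes at most $2\eta^2\tau^2$ to the Kullback–Leibler divergence. In either case the total divergence is bounded, since in the second case $n^d\tau^{(d+5)/2}=1$. The test $\{\check T(x)>0\}$ therefore errs with probability at least $c$ in one of the two models. As $T_\pm(x)=\pm\eta\tau$, the mean square error in that model is at least $c\tau^2$, which has the stated order.

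For the upper bound, put $h=n^{-d/(d+5)}$ and now let $\tau=h^2+d^{1/2}/n$. For large $n$, $\tau\le h\le1/2$. Let $\Theta$ be a maximal $(\tau/h)$-separated subset of the unit sphere, and define

$$E_\theta=\{j:|x_j-x|\le h,\ \langle x_j-x,\theta\rangle\ge-\tau\},\qquad\check T(x)=\max_{\theta\in\Theta}\min_{\theta'\in\Theta}\operatorname*{med}_{j\in E_\theta\cap E_{\theta'}}Y_j,$$

with $\check T(x)$ truncated to $[-B,B]$. This is a stack filter.

We first bound the size of $E_\theta\cap E_{\theta'}$ from below. Rounding to the grid moves a point by at most $\tau/2$, so this size is at least $n^d$ times the volume of

$$\{u:|u|\le h/2,\ \langle u,\theta\rangle\ge-\tau/2,\ \langle u,\theta'\rangle\ge-\tau/2\}.$$

This set contains half of the slab $\{|u|\le h/2,\ |\langle u,\theta\rangle|\le\tau/2\}$. It also contains the wedge on which both inner products are nonnegative, which fills at least a fraction $|\theta+\theta'|/(2\pi)$ of the ball. Thus, with $m_0=n^d\tau h^{d-1}$,

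$$|E_\theta\cap E_{\theta'}|\ge cm_0(1+|\theta+\theta'|h/\tau). \tag{5.8}$$

Choose $\theta_\pm\in\Theta$ within $\tau/h$ of $\pm\nabla T(x)/|\nabla T(x)|$, arbitrarily if the gradient vanishes. Gradients are bounded on $\Sigma$ by (5.3). Hence $T(x_j)\ge T(x)-C\tau$ on $E_{\theta_+}$ and $T(x_j)\le T(x)+C\tau$ on $E_{\theta_-}$. Taking $\theta=\theta_+$ for a lower bound and $\theta'=\theta_-$ for an upper bound, we find

$$|\check T(x)-T(x)|\le C\tau+\min(\mu,2B),\qquad\mu=\max_\pm\max_{\theta\in\Theta}\Big|\operatorname*{med}_{j\in E_{\theta_\pm}\cap E_\theta}\varepsilon_j\Big|.$$

For $i\ge1$, at most $Ci^d$ elements $\theta\in\Theta$ satisfy $|\theta+\theta_\pm|h/\tau\le i$. By (5.2) and (5.8), for $t\le2B$,

$$\mathbb P(\mu>t)\le\min\Big\{1,\ C\sum_{i\ge1}i^de^{-cim_0t^2}\Big\}\le Ce^{-cm_0t^2}.$$

So the mean square error is at most $C(\tau^2+1/m_0)$. Since $m_0\ge n^dh^{d+1}=h^{-4}$, this is at most $C(h^4+n^{-2})$, as required. □

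**PROOF OF PROPOSITION 6.** The estimator uses only $K$ observations. Comparison of the constant images $\pm BK^{-1/2}$ under standard normal errors shows that its maximal risk is at least $c/K$. We may therefore assume that $k$ exceeds a large constant. For a small fixed $\eta>0$, put

$$h=k/n,\qquad\kappa=\max(h^{2/3},16/k)\le1,\qquad\tau=\eta h^2/\kappa\le\eta\kappa^2 .$$

It suffices to show that the maximal risk is also at least $c\tau^2$. Indeed, if $k\le n^{4/(d+5)}$, then $1/K\ge cn^{-4d/(d+5)}$. Otherwise $h\ge n^{-(d+1)/(d+5)}$, and since $d\ge2$,

$$\tau^2\ge c\min(h^{8/3},k^2h^4)\ge cn^{-4d/(d+5)}.$$

In view of the bound $c/K$, we may further assume that $\tau\ge C_0K^{-1/2}$ for a large constant $C_0$.

Write $v_j=j/k$. Take $T(u)=\eta(u^{(2)})^2$ and $p_0(v)=\tau(v^{(1)}-1/2)$, so that

$$\Delta_j:=T(x_j)-p_0(v_j)=\tau\{\kappa(v_j^{(2)})^2-(v_j^{(1)}-1/2)\},\qquad|\Delta_j|\le3\tau.$$

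Let $\varepsilon_j$ be centred normal with standard deviation $\sigma_j$. Put $Z_j=Y_j-p_0(v_j)$ and $s_j=\mathbb E\operatorname{sgn}Z_j=2\Phi(\Delta_j/\sigma_j)-1$. We shall choose $\sigma_j\in(0,1]$ so that

$$\sum_{|j|_\infty\le k}s_jp(v_j)=0\qquad\text{for every affine }p. \tag{5.9}$$

Start from $\sigma_j=1$, for which $|s_j|\le3\tau$. Consider the layers $\{j:j^{(1)}=i\}$ with $\kappa/4\le i/k-1/2\le\kappa/2$. There are at least four of them, and their number is of order $\kappa k$. In each such layer, $\Delta_j>0$ where $|v_j^{(2)}|\ge3/4$ and $\Delta_j<0$ where $|v_j^{(2)}|\le1/4$. Each of these two parts contains at least a fifth of the layer. By lowering $\sigma_j$ to a common value on one of the parts, we can change the layer average of the $s_j$ by any prescribed $\zeta_i\in[-1/10,1/10]$.

For $p=1$ and $p=v^{(1)}$, condition (5.9) prescribes values of order $O(\tau k)$ for $\sum_i\zeta_i$ and $\sum_i\zeta_i\,i/k$. Let $\bar v$ be the average of $i/k$ over the chosen layers. Then $|i/k-\bar v|\le\kappa$ and $\sum_i(i/k-\bar v)^2\asymp k\kappa^3$. The solution that is affine in $i$ therefore satisfies $|\zeta_i|\le C\tau/\kappa^2\le C\eta$, which is below $1/10$ for small $\eta$. For the other coordinate functions, (5.9) holds by symmetry.

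It remains to show that the fitted function is close to $p_0$. For affine $p$ put $\|p\|=\max_{J^d}|p|$ and $G(p)=\sum_j\{|Z_j-p(v_j)|-|Z_j|\}$. For $z,t\ne0$,

$$|z-t|-|z|\ge-t\operatorname{sgn}z+|t|\,\mathbf 1\{0<z/t\le1/2\}. \tag{5.10}$$

By (5.9) and Chebyshev's inequality, with probability at least $3/4$,

$$\Big|\sum_jp(v_j)\operatorname{sgn}Z_j\Big|\le CK^{1/2}\|p\|\qquad\text{for all affine }p.$$

Divide $\{v\in J^d:v^{(1)}\le0\}$ into a fixed number of cubes, so small that every nonzero affine $p$ has constant sign and satisfies $|p|\ge c_1\|p\|$ on one of them. On these cubes $\sigma_j=1$. Hence, for each cube and each sign, the number of $v_j$ in the cube with $0<\pm Z_j\le c_1\tau/8$ has mean at least $cK\tau$. Since $K\tau\ge C_0$, all these counts exceed half their means with probability at least $3/4$.

When both events occur, (5.10) shows that for every $p$ with $\|p\|=\tau/4$,

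$$G(p)\ge cK\tau^2-CK^{1/2}\tau>0=G(0).$$

By convexity, every minimizer $\hat p$ then satisfies $\|\hat p-p_0\|<\tau/4$. Since $p_0(0)=-\tau/2$ and $T(0)=0$, the error exceeds $\tau/4$ with probability at least $1/2$. For $\eta\le B$ this remains true after truncation. □
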